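# Prescribing How a Censored Newsvendor's First Decision Varies with the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the optimal first-period stocking factor of a Bayesian newsvendor with unobserved lost sales depends on the number of periods. For a perishable product, it is known to be at least the myopic stocking factor. We show that, with a fixed price and bounded continuous demand, this is the only relation among the horizons. Every bounded positive sequence that never falls below its first term is, for some such demand model, exactly the sequence of unique optimal first-period stocking factors. We also characterize the attainable sequences for non-perishable inventory, when the price is fixed and the deterministic part of demand exceeds the largest value of the random part. For perishable inventory and finitely many horizons, the prescribed values can be approximated arbitrarily well using finitely many positive, analytic, likelihood-ratio ordered densities. Consequently, in both the additive and the multiplicative perishable model, the optimal first-period prices for horizons $2,\dots,K$ can be ranked in any order.

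**Key words:** Inventory. Bayesian learning. Censored demand. Planning horizon. Stocking factor. Likelihood-ratio order.

&nbsp;

A retailer who records sales but not lost sales learns more by stocking more. The cost of the extra stock is paid at once, while the information can be used in every remaining period. It is therefore natural to expect a retailer with a longer selling season to open with a larger stock.

The goal of this paper is to determine how the opening stock can depend on the length of the season. We use the model of Bisi and Dada (2005), and write $z^*_{1,N}$ for the optimal first-period stocking factor of the $N$-period problem. For perishable inventory they show that $z^*_{1,N}\ge z^*_{1,1}$. Using an identity for the marginal value of information, they also argue that the *nested property* $z^*_{1,N+1}\ge z^*_{1,N}$ may fail when $N\ge2$, and their Table 1 lists this comparison as indeterminate. Their argument does not specify a demand distribution that produces a reversal. It leaves room for weaker regularities, such as convergence, eventual monotonicity, or a bound on the number of reversals.

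The comparison with the myopic decision goes back to Harpaz, Lee and Winkler (1982), Lariviere and Porteus (1999), and Ding, Puterman and Bisi (2002). General proofs are given by Lu, Song and Zhu (2008) and Bensoussan, Çakanyıldırım and Sethi (2009). Chen and Plambeck (2008) treat non-perishable products. Later work addresses the computation of optimal policies, the amount and value of exploration, and strategic extensions; see Bisi, Dada and Tokdar (2011), Besbes, Chaneton and Moallemi (2022), Chuang and Kim (2023), and Deligiannis, Scarsini and Venel (2026).

Less is known about the effect of the horizon. The closest positive result is that of Petruzzi and Dada (2002), who prove the nested property when demand is deterministic given the unknown parameter. In general Markov decision processes, optimal first decisions can oscillate with the horizon (Brown 1965, Bather 1973). Liang, Mu and Syrgkanis (2017) give a related example in Gaussian information acquisition. Those examples are built by choosing rewards, transitions or information sources. Here the costs and the censoring mechanism are given, and only the demand densities and their prior may be chosen.

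We show that 1) for a perishable product with a fixed price, every bounded positive sequence satisfying $z^*_{1,N}\ge z^*_{1,1}$ is attained exactly, at all horizons, by one demand model (Theorem 1). All the weaker regularities listed above therefore fail. We also show that 2) any finite part of such a sequence is attained approximately by smooth, likelihood-ratio ordered densities (Theorem 2), and that 3) an exact characterization holds for a non-perishable product with a fixed price and a large deterministic demand component (Theorem 3). Finally, 4) with perishable inventory and additive or multiplicative demand, any ranking of the optimal opening prices over the horizons $2,\dots,K$ can occur (Theorems 4 and 5).

The remainder has five sections. The model is set up in §1. Perishable and non-perishable products are treated in §§2 and 3, pricing is added in §4, and §5 discusses the limits of the results. All proofs are in the Appendix.

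## 1 The Censored Newsvendor Problem and Its Horizon Profile

A *demand model* consists of a finite or countable set of *types* $\theta$, a prior $\pi$ on this set, and densities $f_\theta$ on $[0,\infty)$. We write $F_\theta$ for the distribution function, $\bar F_\theta=1-F_\theta$, and $G=\sum_\theta\pi_\theta F_\theta$. The model is *bounded* if all densities vanish outside one interval $[0,\bar x]$.

Given $\theta$, the variables $X_1,X_2,\dots$ are independent with density $f_\theta$. In period $n$ the newsvendor chooses a price $r_n>0$ and a stocking factor $z_n\ge0$. Demand and stock are
$$D_n=d_1(r_n)+d_2(r_n)X_n,\qquad y_n=d_1(r_n)+d_2(r_n)z_n,$$
where $d_2>0$. Only $\min(X_n,z_n)$ is observed. The observation is *exact* if $X_n<z_n$ and *censored* otherwise. The objective is the expected total profit over $N$ periods.

Let $c>0$ be the unit cost, $h$ the salvage value and $p$ the shortage penalty, with $h<c<p$. For a perishable product, the profit of a period is
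$$(r-c)D-d_2(r)\left[(r+p-c)(X-z)^++(c-h)(z-X)^+\right].\tag{1}$$
When the price is fixed, maximizing profit is equivalent to minimizing the expected sum of the costs
$$k(z,X)=q(X-z)^++s(z-X)^+,\qquad q=\frac{r+p-c}{r+p-h},\quad s=1-q.\tag{2}$$

To cover non-perishable products as well, we allow a higher overage cost in the last period. For $0<q<1$ and $\lambda\ge1$, *Problem* $(q,\lambda)$ has cost $k$ in periods $1,\dots,N-1$ and cost
$$q(X-z)^++(\lambda-q)(z-X)^+$$
in period $N$. Its last-period critical fractile is $\tilde q=q/\lambda$. The perishable problem is Problem $(q,1)$.

Let $H_N(z)$ be the infimum of the expected total cost over $N$-period policies with $z_1=z$. A model has *horizon profile* $(\alpha_1,\alpha_2,\dots)$ if, for every $N$, the unique optimal first-period stocking factor is $\alpha_N$.

The following lemma is the known comparison with the myopic decision, in the form that we need.

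**Lemma 1.** *For a bounded model in Problem $(q,\lambda)$, each $H_N$ is continuous, and its minimizers exist and lie in $[0,\bar x]$. The minimizers of $H_1$ are the solutions of $G(z)=\tilde q$. For $N\ge2$, every minimizer of $H_N$ satisfies $G(z)\ge q$.*

## 2 The Perishable Inventory Problem

Call a model *two-class* if its types form two classes with the following properties. The classes are carried by disjoint sets of demand values, and the types within a class share a $q$-quantile and a $\tilde q$-quantile. In such a model, one exact observation tells the newsvendor what to stock in all remaining periods. The deterministic model of Petruzzi and Dada (2002) also has this feature. Our main construction shows that the feature places no restriction on the horizon profile.

**Proposition 1.** *Let $(\alpha_N)_{N\ge1}$ be bounded and positive. Suppose that either*

*(a) $\lambda=1$ and $\alpha_N\ge\alpha_1$ for all $N$, or*

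*(b) $\lambda>1$ and $\inf_{N\ge2}\alpha_N>\alpha_1$.*

*Then some bounded two-class model has horizon profile $(\alpha_N)$ in Problem $(q,\lambda)$.*

Together with Lemma 1, this gives a complete description of the perishable case.

**Theorem 1.** *Let inventory be perishable, and fix the price and the costs. A sequence $(\alpha_N)_{N\ge1}$ is the horizon profile of a bounded demand model if and only if it is bounded and*
$$\alpha_N\ge\alpha_1>0\quad\text{for all }N.$$
*The model can always be taken to be two-class.*

**Example 1.** For any fixed price and costs, there is a bounded model in which $z^*_{1,N}$ strictly decreases for all $N\ge2$. In another, it equals the myopic stocking factor for every odd $N$ and one hundred times that value for every even $N$. In a third, its values are dense in an interval.

The construction can be understood through the identity of Bisi and Dada (2005, Theorem 1), found independently by Lu, Song and Zhu (2008). Raising $z_1$ slightly helps only when $X_1$ falls in the added interval. The gain is then the loss that the policy for a censored observation would otherwise have caused.

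We arrange that, during an unbroken run of stockouts, this policy stocks $t_1<t_2<\cdots$ and drops to a lower level in the last period. Types of *stage* $k$ are certain to be observed exactly at $t_k$, so they meet the final drop only if $N-1\le k$. The marginal cost of first-period stock is set to cancel exactly the marginal value that information would have without the drop. What remains is dominated by stage $N-1$. That stage has one type that is harmed by the drop and has density just to the left of $\alpha_N$. It has another that is helped by the drop and has density just to the right. The optimum is therefore $\alpha_N$.

These densities have gaps and jumps, and they are not ordered. We next ask whether standard assumptions restore some structure. Call a model *regular* if

- it has finitely many types;
- the densities are positive and real-analytic on a common compact interval, and zero outside it; and
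- $f_j/f_i$ is strictly increasing on that interval whenever $i<j$.

The last condition is the strict form of the likelihood-ratio assumption of Ding, Puterman and Bisi (2002). In a regular model with a fixed price, every posterior has a unique myopic stocking factor.

**Theorem 2.** *Let inventory be perishable, and fix the price and the costs. Let $K\ge3$, $\varepsilon>0$, and $\alpha_2,\dots,\alpha_K\ge\alpha_1>0$. There is a regular model with $K+2$ types in which, for each $N\le K$, every optimal first-period stocking factor is within $\varepsilon$ of $\alpha_N$.*

The mechanism is different here. After a censored observation, the newsvendor overstocks until the evidence corrects its belief. After an exact observation, it understocks and searches upward. Both costs grow with the horizon, and the value of information is their difference. We choose the demand levels so that the increments of this difference take prescribed values.

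## 3 The Non-perishable Inventory Problem

Suppose now that leftovers are carried forward at a holding cost $h'>0$. The initial inventory is zero and, as in Bisi and Dada (2005), stock left after period $N$ has no value. The price $r$ is fixed. We consider bounded models with
$$d_1(r)>d_2(r)\,\bar x.\tag{3}$$
If stocking factors are at most $\bar x$, an order is then placed in every period. This is their Condition $C_2$, the setting in which they obtain structural results.

**Theorem 3.** *Fix $r,c,p,h'$ and $d_2(r)$. The horizon profile of a bounded model satisfying (3) is bounded and obeys*
$$0<\alpha_1<\inf_{N\ge2}\alpha_N.\tag{4}$$
*Conversely, for every bounded sequence obeying (4), there is a bounded two-class model that has this horizon profile whenever $d_1(r)$ is large enough for (3) to hold.*

The strict gap in (4) arises because leftovers are worthless only in the last period. Table 1 compares Theorems 1 and 3 with the earlier conclusions.

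| Inventory | Bisi and Dada (2005) | Attainable horizon profiles |
|---|---|---|
| Perishable | $\alpha_N\ge\alpha_1$; later comparisons indeterminate | Exactly the bounded sequences with $\alpha_N\ge\alpha_1>0$ |
| Non-perishable, under (3) | $\alpha_N\ge\alpha_1$; later comparisons indeterminate | Exactly the bounded sequences with $\inf_{N\ge2}\alpha_N>\alpha_1>0$ |

Table 1: Horizon profiles for a fixed price and bounded, censored demand

## 4 Pricing with Additive and Multiplicative Demands

We return to perishable inventory and let the newsvendor choose the price in every period. Fix $K\ge3$. Let $N_1,\dots,N_{K-1}$ be any ordering of $2,\dots,K$, and put $N_0=1$. A first-period decision *follows this ordering* if it strictly increases along $N_0,N_1,\dots,N_{K-1}$, whichever optimal decision is selected for each horizon.

### 4.1 The Additive Model

**Theorem 4.** *Let $d_1(r)=a-br$ and $d_2(r)=1$, with $b>0$ and $a>bc$. For every ordering, there is a regular model in which the optimal first-period stocking factor, price and order quantity all follow that ordering.*

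Bisi and Dada (2005, Theorem 4) show that the optimal price and order quantity are at least their myopic values. Theorem 4 shows that no ranking among the longer horizons can be added to their result.

### 4.2 The Multiplicative Model

**Theorem 5.** *Let $d_1(r)=0$ and $d_2(r)=ar^{-b}$, with $a>0$ and $b>1$. For every ordering, there is a regular model in which the optimal first-period stocking factor and price both follow that ordering.*

We make no claim here about the order quantity, which need not be monotone in the stocking factor.

## 5 Conclusion

For a fixed price and bounded demand, the known comparison with the myopic decision is a complete description of how a perishable product's opening stock can vary with the horizon. Under (3), non-perishable inventory adds only a strict gap above the one-period decision. Smoothness and likelihood-ratio ordering exclude no finite ranking of the multi-period horizons in the perishable problem, with or without pricing.

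These results concern optimal decisions rather than the profit at stake. In the model of Proposition 1, the cost differences among the prescribed stocking factors become very small as $N$ grows. We have not characterized unbounded profiles, or the infinite profiles of regular models. Nor do we impose a hazard-rate assumption such as Condition $C_1$ of Bisi and Dada (2005). Whether such an assumption limits the possible rankings is left open.

## Appendix

Auxiliary symbols are local to each proof. Following Bensoussan, Çakanyıldırım and Sethi (2009), we use unnormalized weights in place of probabilities. This multiplies costs by a positive constant and leaves decisions unchanged. In Problem $(q,\lambda)$, rescaling $X$ by a positive constant rescales the optimal stocking factors by the same constant.

**Proof of Lemma 1.** Write $H_N$ as the first-period cost plus the optimal future cost. If $z<z'$, then $\min(X_1,z)$ is a function of $\min(X_1,z')$. Hence the future cost is non-increasing in $z$. It is constant for $z\ge\bar x$.

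A continuation designed for $z'$ can also be used after $z$, by treating censoring at $z$ as censoring at $z'$. The outcomes differ only if $z\le X_1<z'$. Stocking above $\bar x$ is never useful, so future costs are bounded, and continuity follows.

The first-period cost has derivative $\lambda(G-\tilde q)$ if $N=1$, and $G-q$ if $N\ge2$. The remaining claims follow. ■

**Proof of Proposition 1.** Put $\alpha_*=\alpha_1$ in case (a), and $\alpha_*=\inf_{N\ge2}\alpha_N$ in case (b). After rescaling, we may assume $\sup_N\alpha_N<A:=\tilde qs/2$. Define
$$\Delta=6+\frac8{\tilde q},\qquad m=2+\frac{12\Delta}{s^2},\qquad \tilde u=m+1+\frac8{\tilde q},\qquad u=\tilde u+1,$$
$$t=u+3,\qquad t_k=t-2^{-k}\quad(k\ge0),$$
$$B=\lambda(t+1),\qquad \varepsilon=\frac{\tilde qs}{100B},\qquad \omega_k=\varepsilon^{k^2}\quad(k\ge1).$$
Then $t-(m-1)=\Delta$, $\varepsilon<s^3/7200$, and
$$\sum_{j>k}\omega_j\le2\varepsilon^{2k+1}\omega_k.\tag{5}$$
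Divide $[t_{k-1},t_k]$ into three equal intervals. No type will have mass in the first. Call the second $W_k$ and the third $W_k'$.

*Step 1: The model.* Let $U$ be a strictly increasing, continuous, piecewise linear distribution function on $[0,\alpha_*]$. The low class contains the following types.

- The *base type* has distribution function $U$ and a weight $\pi_0$ specified below.
- For $k\ge1$, the *driver* $\mathsf D_k$ has weight $\omega_k$. Its distribution function on $[0,\alpha_*]$ is $\min\{U,(q+U)/2\}$. Its remaining mass $s/2$ is uniform on $W_k'$.

These types share the quantiles $U^{-1}(\tilde q)$ and $U^{-1}(q)$.

Each type of the high class has a lower part of mass $\tilde q$, mass $q-\tilde q$ uniform on $[\tilde u,u]$, and an upper part of mass $s$. The parts are listed below, for $k\ge1$. Mass is uniform on the stated interval unless a density is given.

| Type | Weight | Lower part | Upper part |
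|---|---|---|---|
| Anchor | $1$ | on $[m-1,m]$ | on $[t,t+1]$ |
| Filler | $1$ | density $\eta-\beta(x-\alpha_*)$ on $[\alpha_*,A]$; the rest on $[1,2]$ | on $[t,t+1]$ |
| Probe $\mathsf P_k^+$ | $\varepsilon\omega_k$ | density $x-\alpha_*$ on $[\alpha_*,\alpha_{k+1}]$; the rest on $[\tilde u-1,\tilde u]$ | $s/2$ on $[u,u+1]$; $s/2$ on $W_k$ |
| Probe $\mathsf P_k^-$ | $\varepsilon\omega_k$ | density $x-\alpha_*$ on $[\alpha_{k+1},A]$; the rest on $[3,4]$ | $s/2$ on $[u,u+1]$; $s/2$ on $W_k$ |

These types share the quantiles $\tilde u$ and $u$. Apart from endpoints, the two classes are carried by disjoint sets. We call $\mathsf D_k,\mathsf P_k^+,\mathsf P_k^-$ the types of stage $k$.

Let $u_\theta$ and $\tilde u_\theta$ be the shared quantiles of the class of $\theta$. The *regrets* of stocking $z$, relative to knowing $\theta$, in an ordinary period and in the last period are
$$\ell_\theta(z)=\int_{u_\theta}^z(F_\theta-q)\,dx,\qquad \tilde\ell_\theta(z)=\lambda\int_{\tilde u_\theta}^z(F_\theta-\tilde q)\,dx.$$
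Both lie in $[0,B]$ for $z\le t+1$, and $\ell_\theta$ is 1-Lipschitz. Minimizing cost is equivalent to minimizing regret.

On $[u,\infty)$, the two probes of stage $k$ have the same regret $\ell_k$, and $s/2\le\ell_k(t_i)\le3$ for all $i\ge1$. Put
$$\Lambda_k=\sum_{i=1}^k(s/2)^{i-1}\ell_k(t_i)\in[s/2,6],\qquad \beta=\varepsilon\sum_k\omega_k,\qquad \eta=\varepsilon\sum_k\omega_k\Lambda_k.$$
Since $\beta A\le\eta\le12\varepsilon^2<\tilde q$, the filler is well defined.

Let $\Gamma(x)=\sum_\theta\pi_\theta(F_\theta(x)-q)$, where $\pi_\theta$ now denotes the weight. Choose $\pi_0$ so that
$$\Gamma(\alpha_*)=s\pi_0+\frac s2\sum_k\omega_k-q(2+2\beta)=0.$$
This gives $\pi_0>0$ and $G(\alpha_*)=q$. The weighted densities sum to $\eta$ almost everywhere on $[\alpha_*,A]$, so
$$\Gamma(x)=\eta(x-\alpha_*),\qquad \alpha_*\le x\le A.\tag{6}$$

Thus $G$ is strictly increasing on $[0,A]$. In case (a), $\alpha_1$ is therefore the unique minimizer of $H_1$. For case (b), note that on $[0,\alpha_*]$, $G(x)$ is a fixed continuous function of $U(x)$ that increases strictly from $0$ to $q$. We choose $U$ so that $G(\alpha_1)=\tilde q$, and the same conclusion holds.

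*Step 2: Reduction to plans.* An exact observation identifies the class, after which zero regret is attainable. It remains to choose a *plan* $\sigma=(z_1,\dots,z_n)$, to be followed as long as all observations are censored. Its regret under $\theta$ is
$$L_\theta(\sigma)=\sum_{i<n}\ell_\theta(z_i)\prod_{j<i}\bar F_\theta(z_j)+\tilde\ell_\theta(z_n)\prod_{j<n}\bar F_\theta(z_j).$$
For summable weights $\nu$, let $R_n(\nu)=\min_\sigma\sum_\theta\nu_\theta L_\theta(\sigma)$. The minimum is attained, by continuity on $[0,t+1]^n$. Write $\nu\bar F(z)$ for the weights $\nu_\theta\bar F_\theta(z)$. For $n\ge2$, $R_n(\nu)$ is the minimum of
$$Q(z)=\sum_\theta\nu_\theta\ell_\theta(z)+R_{n-1}(\nu\bar F(z)).\tag{7}$$

Suppose that the base type has weight zero, and let $|\nu|$ be the total weight of the drivers and probes. Under the plan $(t,\dots,t,\tilde u)$, the anchor and the filler have no regret, and the other types have regret only in the first period. Hence
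$$R_n(\nu)\le B|\nu|.\tag{8}$$
At any $z\le m-1$, both regrets of the anchor are at least $\tilde q/2$. Consequently,
$$\text{if the anchor's weight exceeds }2B|\nu|/\tilde q,\text{ every optimal plan starts above }m-1.\tag{9}$$

*Step 3: The optimal plan after a stockout.* Fix $z_0\in[\alpha_*,3]$. We claim that every optimal $n$-period plan for $\pi\bar F(z_0)$ has the form
$$\sigma=(t_1,\dots,t_{n-1},\mu),\qquad m-1<\mu\le m.\tag{10}$$
Fix $k\ge1$, and let $\nu$ be the weights after censoring at $z_0,t_1,\dots,t_{k-1}$. By (7), it suffices to show that an optimal decision at $\nu$ lies in $(m-1,m]$ when one period remains, and equals $t_k$ when more remain.

At $\nu$, the base type and the stages below $k$ have weight zero. For $j\ge k$, the driver $\mathsf D_j$ has weight $\omega_j(s/2)^k$, and each probe of stage $j$ has at most $2\varepsilon/s$ times that weight. Put $\delta=\omega_k(s/2)^k$. By (5), the stages above $k$ have total weight at most $4\varepsilon^{2k+1}\delta$. Therefore
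$$|\nu|-\delta\le(4\varepsilon/s+4\varepsilon^3)\delta<s\delta/2.\tag{11}$$
The anchor has weight $s^{k-1}\ge\delta/\varepsilon$. After one more censoring at any $z\le t$, its weight is still at least $s\delta/\varepsilon=100B\delta/\tilde q$. So (9) applies both to $\nu$ and to $\nu\bar F(z)$.

Suppose that one period remains. On $[m,\infty)$, the anchor and the filler have $F_\theta\ge\tilde q$, and $\mathsf D_k$ has $F_\theta\ge\tilde q+s/2$. By (11), the weighted regret is strictly increasing there. With (9), this puts every optimal decision in $(m-1,m]$.

Suppose that $n\ge2$ periods remain, and first let $z>t_k$. Every type has $F_\theta\ge q$ on $[t_k,\infty)$. Hence the first term of (7) exceeds its value at $t_k$ by at least $s\delta(z-t_k)/2$. If $z-t_k\le2^{-k-1}/3$, no type has mass in $(t_k,z)$ and the second term is unchanged. Otherwise the first term rises by at least $s\delta2^{-k}/12$. By (8), the second can fall by at most
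$$R_{n-1}(\nu\bar F(t_k))\le4B\varepsilon^{2k+1}\delta<s\delta2^{-k}/12.$$
In both cases $Q(z)>Q(t_k)$.

Next let $m-1<z<t_k$. The anchor and the filler have no regret at $t_k$, and $|\nu|\le2\delta$. So the first term of (7) is below its value at $t_k$ by at most $2\delta(t_k-z)$.

The driver $\mathsf D_k$ is never censored at $t_k$, but it is censored at $z$ with probability at least $s(t_k-z)/(2\Delta)$. An optimal plan for $\nu\bar F(z)$ starts above $m-1$, where both regrets of $\mathsf D_k$ are at least $s(m-2)/2$. Under that plan, the other types contribute at least $R_{n-1}(\nu\bar F(t_k))$, because their weights are no smaller than after censoring at $t_k$. Hence
$$Q(z)-Q(t_k)\ge\delta(t_k-z)\left[\frac{s^2(m-2)}{4\Delta}-2\right]=\delta(t_k-z)>0.$$
Since (9) excludes $z\le m-1$, this proves (10).

*Step 4: The first period.* Let $N\ge2$ and $n=N-1$. We must minimize
$$\Phi(z)=\sum_\theta\pi_\theta\ell_\theta(z)+R_n(\pi\bar F(z)).$$
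Lemma 1 excludes $z<\alpha_*$. The first term has derivative $\Gamma$. This is positive above $\alpha_*$ and, because of the filler, at least $\tilde q$ above $2$. By (8) and (11) with $k=1$, we have $R_n(\pi\bar F(A))\le2B\varepsilon<\tilde q$. So $\Phi(z)>\Phi(A)$ for $z>3$.

On $[\alpha_*,3]$, Step 3 shows that $\Phi(z)$ is the attained minimum, over plans of the form (10), of
$$\Phi_\sigma(z)=\sum_\theta\pi_\theta\left[\ell_\theta(z)+\bar F_\theta(z)L_\theta(\sigma)\right].$$
It therefore suffices to show that each $\Phi_\sigma$ has the unique minimizer $\alpha_N$ on this interval.

The filler has $L_\theta(\sigma)=0$, and no other type has mass in $(A,3)$. Thus $\Phi_\sigma'=\Gamma>0$ there. For $x\in(\alpha_*,A)$, let $\theta(k,x)$ be $\mathsf P_k^+$ if $x<\alpha_{k+1}$, and $\mathsf P_k^-$ otherwise. By (6) and the definition of $\eta$, almost everywhere on $(\alpha_*,A)$,
$$\Phi_\sigma'(x)=\varepsilon(x-\alpha_*)\sum_{k\ge1}\omega_k\left[\Lambda_k-L_{\theta(k,x)}(\sigma)\right].\tag{12}$$

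For $k<n$, the bracket is zero, because a probe of stage $k$ is observed exactly at $t_k$ at the latest.

For $k=n$, the bracket equals
$$(s/2)^{n-1}\left[\ell_n(t_n)-\tilde\ell_{\theta(n,x)}(\mu)\right].$$
The distribution function of $\mathsf P_n^+$ is at most $A^2/2\le\tilde q/2$ below $\tilde u-1$. Its last-period regret at $\mu$ is thus at least $(\tilde q/2)(\tilde u-1-m)=4$. The distribution function of $\mathsf P_n^-$ equals $\tilde q$ on $[4,\tilde u]$, so its last-period regret at $\mu$ is zero. Since $s/2\le\ell_n(t_n)\le3$, the bracket is at most $-(s/2)^n$ for $x<\alpha_N$, and at least $(s/2)^n$ for $x>\alpha_N$.

For $k>n$, the first $n-1$ terms of $\Lambda_k$ and of $L_{\theta(k,x)}(\sigma)$ agree. Both remainders lie in $[0,(s/2)^{n-1}B]$. By (5), these stages contribute to the sum in (12) at most
$$2B\varepsilon^{2n+1}(s/2)^{n-1}\omega_n<(s/2)^n\omega_n$$
in absolute value.

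Hence $\Phi'_\sigma(x)$ has the sign of $x-\alpha_N$ almost everywhere on $(\alpha_*,3)$. As $\Phi_\sigma$ is absolutely continuous, its unique minimizer is $\alpha_N$. ■

**Proof of Theorem 1.** By Lemma 1, a horizon profile is bounded, $\alpha_1$ is the unique solution of $G(z)=q$, and $G(\alpha_N)\ge q$. Thus $\alpha_N\ge\alpha_1>0$. The converse is Proposition 1(a). ■

The proof of Theorem 2 uses an auxiliary *discrete problem* with cost (2). Given points $t_1<\dots<t_M$ and numbers $\gamma_1>\dots>\gamma_M=1$, type $j$ has the law $P_j$ on $\{t_1,\dots,t_j\}$ defined by
$$P_j(X\le t_k)=\gamma_j/\gamma_k,\qquad k\le j.$$
For each $k$, $P_j(X=t_k)$ is proportional to $\gamma_j$ across the types $j\ge k$. In this problem, stocking $z$ reveals $X$ if $X\le z$, and otherwise reveals only that $X>z$.

Let $C_n(\sigma,\nu)$ be the $n$-period cost of policy $\sigma$ under weights $\nu$, and let $C_n(\nu)$ be the optimal cost. The optimum is attained by a *grid policy*, that is, a deterministic policy that stocks only at the points $t_k$. Indeed, the immediate cost is linear on $[t_k,t_{k+1}]$, while the future cost is constant on $[t_k,t_{k+1})$ and no larger at $t_{k+1}$. Decisions outside $[t_1,t_M]$ are dominated. There are finitely many grid policies.

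**Lemma 2.** *Let $K\ge3$, $M=K+1$, $\varepsilon>0$, and let $\alpha_2,\dots,\alpha_K$ be real numbers. There are a discrete problem with $t_1=1$, positive weight vectors $v$ and $w$, and constants $\kappa,B_0>0$ such that*

*(a) $w_j/(v_j\gamma_j)$ is non-increasing in $j$;*

*(b) for $1\le n\le K-1$ and every $n$-period grid policy $\sigma$ that is optimal for $v$,*
$$\left|C_n(\sigma,w)-C_n(w)-B_0-\kappa\alpha_{n+1}\right|<\kappa\varepsilon.$$

**Proof of Lemma 2.** *Step 1: The points.* For small $\rho>0$, put $w_j=\rho^j$ for $3\le j\le M$, and $\kappa=\rho^{M+1}$. Set $\xi_M=0$ and $\xi_{M-1}=1$. Define $\xi_{M-2},\dots,\xi_2$ successively by
$$\sum_{k>j}w_k(\xi_k-q\xi_j)=\kappa(\alpha_{j+1}-\alpha_j),\tag{13}$$
and put $\xi_1=\xi_2/q$. By backward induction, $\xi_j\to q^{-(M-1-j)}$ as $\rho\to0$, for each $j<M$. We can therefore fix $\rho$ so that the $\xi_j$ strictly decrease and
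$$sw_k(\xi_k-\xi_{k+1})\ge K\xi_1\sum_{j>k}w_j\tag{14}$$
for $3\le k<M$. Put $t_j=1+\xi_1-\xi_j$, so that $\xi_j=t_M-t_j$.

*Step 2: The laws and weights.* Let $e_M=0$, $e_j=(4M)^{M-j}$ for $j<M$, and $n_j=\max\{1,j-1\}$. For large $T$, put
$$\gamma_j=T^{e_j},\qquad v_j=\gamma_j^{1/2-n_j}\quad(1\le j\le M),\qquad w_j=w_3(\gamma_3\gamma_j)^{1/2}\quad(j=1,2).$$
All limits below are taken as $T\to\infty$. Since $w_1/w_2\to\infty$ and $w_2\to\infty$, (14) eventually holds for $k=1,2$ as well.

The ratio in (a) equals $w_3\gamma_3^{1/2}$ for $j\le3$, and $\rho^jT^{(j-5/2)e_j}$ for $j\ge3$. The latter exponents strictly decrease, so (a) holds for large $T$.

We have $P_1(X\ne t_1)=0$ and $P_j(X\ne t_j)=\gamma_j/\gamma_{j-1}$ for $j\ge2$. Since $e_1>e_3/2+3e_2/2$, it follows that $\sum_jw_jP_j(X\ne t_j)\to0$. Hence, uniformly over grid policies, costs under $w$ can be computed up to $o(1)$ by assuming that type $j$ always produces $X=t_j$.

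*Step 3: The optimal cost under $w$.* Consider this deterministic version. Suppose that the types $j\ge k$ remain possible and $n\le K$ periods are left. Stocking $t_k,t_{k+1},\dots$ until the type is found, and stocking correctly thereafter, costs
$$S(k,n)=q\sum_{i=k}^{k+n-1}\ \sum_{j>i}w_j(\xi_i-\xi_j),$$
where the terms with $i\ge M$ are zero.

This policy is optimal, by induction on $n$. A grid decision above $t_k$ costs at least $sw_k(\xi_k-\xi_{k+1})\ge S(k,n)$, by (14). A decision below $t_k$ reveals nothing. It costs at least the first term of $S(k,n)$ and leaves the cost $S(k,n-1)$. The terms are non-increasing in $i$, so the total is at least $S(k,n)$. Therefore
$$C_n(w)=S(1,n)+o(1).\tag{15}$$

*Step 4: Policies that are optimal for $v$.* Suppose that the posterior probability of type $j$ tends to one. Stocking $t_j$ in all remaining periods then has conditional expected cost $o(1)$. Any other grid decision has an immediate cost bounded away from zero. So, for large $T$, $t_j$ is the only optimal grid decision.

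The normalized weights $v$ concentrate on type $M$. After $i\ge1$ exact observations all equal to $t_k$, the posterior is proportional to
$$v_j\gamma_j^i=T^{(i+1/2-n_j)e_j},\qquad j\ge k.$$
If $i<n_k$, the exponent is zero for $j=M$ and negative for all other $j\ge k$. If $i\ge n_k$ and $k<M$, it is strictly largest for $j=k$. These histories have positive probability.

Thus, along the demand path $t_k,t_k,\dots$, every grid policy that is optimal for $v$ stocks $t_M$ in the first $n_k$ periods and $t_k$ afterwards. By Step 2,
$$C_n(\sigma,w)=s\sum_kw_k\xi_k\min\{n,n_k\}+o(1).\tag{16}$$

*Step 5: The difference.* Put $B_n=s\sum_kw_k\xi_k\min\{n,n_k\}-S(1,n)$. For $1\le n\le K-2$, Equation (13) gives
$$B_{n+1}-B_n=\sum_{k\ge n+2}w_k\left[s\xi_k-q(\xi_{n+1}-\xi_k)\right]=\kappa(\alpha_{n+2}-\alpha_{n+1}).$$
Hence $B_n=B_0+\kappa\alpha_{n+1}$, where $B_0=B_1-\kappa\alpha_2$. Moreover,
$$B_1\ge\xi_1\Big(sw_1-\sum_{j>1}w_j\Big)\to\infty,$$
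so $B_0>0$ for large $T$. Part (b) follows from (15) and (16). ■

**Proof of Theorem 2.** Raise $\alpha_2,\dots,\alpha_K$ by $3\varepsilon$, so that they exceed $\alpha_1+2\varepsilon$. Since $\varepsilon$ is arbitrary, it suffices to attain the new targets within $3\varepsilon$. Apply Lemma 2 to them.

*Step 1: An ordered model with densities.* Fix $A>\max_N\alpha_N+2\varepsilon$. Let $V=\sum_jv_j$, and choose $\Gamma_0>KVt_M$. For $\zeta\in[\alpha_1,A]$, put
$$\psi(\zeta)=\frac{\Gamma_0}{B_0+\kappa\zeta},\qquad \Psi(\zeta)=\int_\zeta^A\psi(x)\,dx.$$
For small $\tau>0$, define $M+1=K+2$ types as follows.

- Type $0$ has weight $(\Gamma_0+qV)/s$ and is uniform on $[\tau\alpha_1-\tau^2,\tau\alpha_1]$.
- For $1\le j\le M$, the weighted density $\pi_jf_j$ is the sum of two parts. The first is $w_j\psi(x/\tau)$ on $[\tau\alpha_1,\tau A]$. The second is $v_j$ times the density of $Y-\tau U$, where $Y\sim P_j$ and $U$ is independent and uniform on $[0,1]$.

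For $1\le i<j$, the ratio $\pi_jf_j/(\pi_if_i)$ takes, from left to right, the values $w_j/w_i$, $v_j\gamma_j/(v_i\gamma_i)$ and $\infty$. By Lemma 2(a), these are non-decreasing. Type $0$ lies below all the others. Hence, for $i<j$ and almost all $x<x'$,
$$f_i(x)f_j(x')\ge f_i(x')f_j(x).\tag{17}$$

*Step 2: Comparison with the discrete problem.* Let $C_n^\tau(\nu)$ be the optimal cost in this model for weights $\nu$ on the types $1,\dots,M$. We claim that $C_n^\tau(\nu)\to C_n(\nu)$ as $\tau\to0$.

The first part of each density has mass $O(\tau)$, so we may take $X=Y-\tau U$ at a cost of $O(\tau)$. Stocking $t_k$ then reveals whether $Y\le t_k$, and reveals $Y$ if so. Every grid policy can therefore be used in the new model. Conversely, stocking $z+\tau$ in the discrete problem, with a privately drawn $U$, reveals $\min(Y-\tau U,z)$. Each simulation changes the cost by $O(\tau)$. Private randomization cannot lower an optimal expected cost, so the claim follows.

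Fix $2\le N\le K$ and $n=N-1$. The concave functions $g_\tau(x)=C_n^\tau(v+xw)$ converge near zero to $g(x)=C_n(v+xw)$, which is a minimum of finitely many affine functions. Choose a small $x_0>0$ such that $g$ is affine on $[-x_0,0]$ and on $[0,2x_0]$. Both slopes have the form $C_n(\sigma,w)$, with $\sigma$ optimal for $v$.

By concavity, the derivative of $g_\tau$ on $[0,x_0]$ lies between its chord slopes on $[-x_0,0]$ and $[x_0,2x_0]$. These converge to the two slopes of $g$. For small $\tau$, Lemma 2(b) therefore gives, almost everywhere on $[0,x_0]$,
$$\left|g_\tau'(x)-C_n^\tau(w)-B_0-\kappa\alpha_N\right|<\kappa\varepsilon.\tag{18}$$

*Step 3: The first period.* On $[\tau\alpha_1,1-\tau]$, the weighted first-period cost has derivative $\Gamma_0+O(\tau)$.

Let $z=\tau\zeta$ with $\zeta\in[\alpha_1,A]$. An exact observation below $\tau\alpha_1$ identifies type $0$. An exact observation above $\tau\alpha_1$ gives weights proportional to $w$. Censoring gives the weights $v+\tau\Psi(\zeta)w$. Up to a constant, the future cost is therefore
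$$\tau\left[\Psi(\alpha_1)-\Psi(\zeta)\right]C_n^\tau(w)+g_\tau(\tau\Psi(\zeta)).$$
Using (18) and $\Gamma_0=\psi(\zeta)(B_0+\kappa\zeta)$, we obtain, almost everywhere,
$$\frac1\tau\frac{d}{d\zeta}H_N(\tau\zeta)=\kappa\psi(\zeta)\left[\zeta-\alpha_N+e(\zeta)\right]+O(\tau),\qquad |e(\zeta)|<\varepsilon.$$
Hence, for small $\tau$, all minimizers over this range satisfy $|\zeta-\alpha_N|\le2\varepsilon$. Moreover, the minimum is below $H_N(\tau\alpha_1)$ by at least a fixed positive multiple of $\tau$.

No other decision is optimal:

- If $z<\tau\alpha_1$, the future cost is at least its value at $\tau\alpha_1$. The first-period cost decreases up to $\tau\alpha_1-\tau^2$. So $H_N(z)\ge H_N(\tau\alpha_1)-O(\tau^2)$.
- If $\tau A<z\le1-\tau$, the first-period cost is higher than at $\tau A$, and the information is the same.
- If $z>1-\tau$, the first-period cost exceeds that at $\tau A$ by at least $\Gamma_0-O(\tau)$. The future saving is at most $C_n^\tau(v)\le KVt_M<\Gamma_0$.

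For $N=1$, the derivative of the cost changes sign within the support of type $0$. Fix a small $\tau$ and multiply $X$ by $1/\tau$. For every $N\le K$, all minimizers of $H_N$ are now within $2\varepsilon$ of $\alpha_N$.

*Step 4: Smoothing.* Let $[0,\bar x]$ contain the supports. For $x$ in this interval, let $\varphi(x,\cdot)$ be the normal density with mean $x$ and variance $\delta^2$, conditioned on $[0,\bar x]$. Replace $f_j$ by
$$\hat f_j(y)=\int_0^{\bar x} f_j(x)\varphi(x,y)\,dx,$$
which is positive and real-analytic on $[0,\bar x]$. For $i<j$ and $y<y'$, the composition formula for determinants (Karlin 1968) gives
$$\hat f_i(y)\hat f_j(y')-\hat f_i(y')\hat f_j(y)=\iint_{x<x'}\left[f_i(x)f_j(x')-f_i(x')f_j(x)\right]\left[\varphi(x,y)\varphi(x',y')-\varphi(x,y')\varphi(x',y)\right]dx\,dx'.$$
The second bracket is positive. The first is non-negative by (17), and is positive on a set of positive measure because $f_i\ne f_j$. So the smoothed model is regular.

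As $\delta\to0$, $\hat f_j\to f_j$ in $L^1$. Costs are bounded, so each $H_N$ with $N\le K$ converges uniformly on $[0,\bar x]$ to its continuous unsmoothed version. For small $\delta$, all its minimizers are therefore within $3\varepsilon$ of $\alpha_N$. ■

**Proof of Theorem 3.** Total purchases equal total sales plus the final leftover. The total profit is therefore
$$\sum_{n=1}^N\left[(r-c)D_n-(r+p-c)(D_n-y_n)^+-h'(y_n-D_n)^+\right]-c(y_N-D_N)^+.$$
If the constraints $y_{n+1}\ge(y_n-D_n)^+$ are dropped, this is Problem $(q,\lambda)$ with
$$q=\frac{r+p-c}{r+p-c+h'},\qquad \lambda=1+\frac{c}{r+p-c+h'}>1.$$
In that problem, stocking factors above $\bar x$ are strictly dominated. If $z_n\le\bar x$, the leftover is at most $d_2(r)\bar x<d_1(r)\le y_{n+1}$, so the dropped constraints hold. The two problems thus have the same optimal first-period decisions.

By Lemma 1, a profile is bounded and satisfies $G(\alpha_1)=\tilde q<q\le G(\alpha_N)$ for $N\ge2$. Since $G$ is continuous and $G(0)=0$, (4) follows. The converse is Proposition 1(b). ■

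**Proof of Theorems 4 and 5.** The function $\Pi(r)=(r-c)(d_1(r)+d_2(r))$ is maximized at $r^0=(a+bc+1)/(2b)$ in the additive model, and at $r^0=bc/(b-1)$ in the multiplicative model.

Apply Theorem 2 at the fixed price $r^0$, with $\alpha_{N_i}=i+1$ and $\varepsilon=1/4$. This gives a regular model for a variable $Y\in[0,\bar x]$. Let $G$, $q$, $k$ and $H_N$ refer to that model, and let $Z_N$ be the set of minimizers of $H_N$. These sets are compact and strictly ordered along $N_0,N_1,\dots,N_{K-1}$.

Now let the price be a decision, and take $X=1+\tau Y$ for small $\tau>0$. This model is again regular. Stocking factors outside its support are strictly dominated, so write $z=1+\tau\zeta$ with $\zeta\in[0,\bar x]$.

Given $z$, the price does not affect the observation. It is therefore chosen to maximize the expectation of (1) under the current posterior. As in Bisi and Dada (2005, Lemmas 3 and 4), differentiation gives, in the additive and multiplicative models respectively,
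$$r=\frac{a+bc+E\min(X,z)}{2b},\qquad r=\frac b{b-1}\left[c+\frac{(c-h)E(z-X)^++pE(X-z)^+}{E\min(X,z)}\right].\tag{19}$$
In both cases $r=r^0+O(\tau)$, uniformly in $\zeta$ and in the posterior. Since $\Pi'(r^0)=0$, the expected profit of a period is
$$\Pi(r^0)+\tau d_2(r^0)E\left[(r^0-c)Y-(r^0+p-h)k(\zeta,Y)\right]+O(\tau^2).$$
The expected sum of the terms $(r^0-c)Y$ does not depend on the policy. Up to a term that does not depend on $\zeta$, the best $N$-period profit with $z_1=1+\tau\zeta$ is thus
$$-\tau d_2(r^0)(r^0+p-h)H_N(\zeta)+O(\tau^2),$$
uniformly in $\zeta$. As $\tau\to0$, all optimal values of $\zeta$ approach $Z_N$. For small $\tau$, the optimal stocking factors therefore follow the prescribed ordering.

In the additive model, the first-period price in (19) is the same function of $z$ for every horizon, and it is strictly increasing on the support. The same holds for the order quantity $z+(a-bc-E\min(X,z))/2$. This proves Theorem 4.

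In the multiplicative model, (19) gives the first-period price
$$r=r^0+\frac{b\tau}{b-1}\chi(\zeta)+O(\tau^2),\qquad \chi(\zeta)=(c-h)E(\zeta-Y)^++pE(Y-\zeta)^+.$$
Here $\chi'=(p+c-h)G-p$. Since $r^0>c$, we have $q>p/(p+c-h)$. Hence $\chi$ is strictly increasing on the interval $\{G\ge q\}$, which contains every $Z_N$ by Lemma 1. For small $\tau$, the prices follow the prescribed ordering. This proves Theorem 5. ■
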